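# Beyond Moments for Higher Order Inference in Fully Sequential Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher order expansions for bandit data are known when the policy is updated a fixed number of times, and their coefficients are determined by the moments of the noise. We treat two-armed experiments in which, after a first batch, a possibly discontinuous policy is updated after every observation. Both ε-greedy and clipped Thompson sampling are covered. We expand the distribution function of the t-statistic to every order in $n^{-1/2}$, under the null and under local alternatives, wherever the policy is locally constant. The first correction contains a new term, which we compute: a Wiener–Hopf constant integrated against the local time at the switching threshold. Because of this term, two noise laws with all moments equal can give distribution functions that differ at order $n^{-1/2}$. A smoothed bootstrap captures the term and has level error $o(n^{-1/2})$.

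## 1 Introduction

A bandit algorithm chooses each treatment in the light of earlier rewards. When the arms are close, this feedback changes even the limit law of the usual t-statistic [25]. Accurate tests and power calculations need more than that limit, because it ignores the shape of the noise.

Most existing results are of first order. They include reweighted statistics with normal limits [11, 25], diffusion limits for sampling rules such as Thompson sampling [8, 13, 17], and calibration by simulation [7]. Finer results are scarce. For stable algorithms, whose allocation is asymptotically deterministic, there are leading bias terms and Berry–Esseen bounds [12, 23]. Expansions for martingales and sequential designs are available after integration against a smooth test function [18] or a prior [24]. Closest to our work are [1] and its extended version [19]. They give expansions of every order for a fixed number of large batches, and they allow discontinuous policies.

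That work leaves two questions.

1. **Sequential updating.** Is there a higher order theory without batches, including under alternatives? Both extensions are posed in [1]. Its method applies an Edgeworth expansion within each batch, which gives nothing for batches of size one.

2. **Sufficiency of moments.** A main attraction of the batched expansions is that they need only a few moments of the noise. Does this remain true?

We answer the first question positively and the second negatively.

**Example 1.** *Let $f$ be a density whose characteristic function is smooth with compact support, and let $\tilde f(x)=f(x)(1+\eta\cos\omega x)$ with $0<\eta<1$ and $\omega$ large. All moments of $f$ and $\tilde f$ agree, so their batched expansions agree to every order. Theorem 2 gives such a pair that sequential ε-greedy separates at order $n^{-1/2}$.*

The cause is overshoot. The running statistic crosses the greedy threshold about $\sqrt n$ times, and each crossing overshoots by an amount that depends on the whole noise law. We therefore run a backward recursion on two scales. Away from the threshold it solves a degenerate parabolic equation. Within $n^{-1/2}$ of the threshold it solves a Wiener–Hopf equation, which supplies the jump conditions for the parabolic one.

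Several ingredients are classical. Correctors for smooth diffusions go back to Talay and Tubaro [22]; see also [16]. Overshoot corrections at absorbing boundaries are due to Chernoff [6] and Siegmund [21], with later versions in [9] and, by matched expansions, in [14]. Random walks that switch law at the origin were studied in [4, 15], and the factorization of paired convolution equations is treated in [10]. Our description of the limit uses the time change of Robbins and Siegmund [20]. To our knowledge, the expansion for bandits, its local time term and the failure of moment-based approximation are new.

Section 2 describes the model and Section 3 states the expansion. Section 4 draws consequences for calibration and Section 5 concludes. The proofs are in Appendices A–C.

Two restrictions should be kept in mind. (i) We assume two arms, a common noise variance, smooth noise densities, and a first batch that is a fixed fraction of the sample. (ii) We expand the distribution function where the policy is locally constant. This means every $x\neq0$ for ε-greedy, and both tails for clipped Thompson sampling.

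## 2 Setup

### 2.1 Sequential Bandit Framework

In round $k\le n$ the agent picks $A_k\in\{1,2\}$ and observes $R_k=\beta_{A_k}+\epsilon_k$. The successive noises of arm $a$ are i.i.d. with density $f_a$, independently across arms. The gap is $\beta_1-\beta_2=h/\sqrt n$, and the null hypothesis is $h=0$. With $N_{a,k}$ and $\hat\beta_{a,k}$ the count and sample mean of arm $a$ after $k$ rounds, put
$$
Z_k=\sqrt{\frac{N_{1,k}N_{2,k}}{k}}\,(\hat\beta_{1,k}-\hat\beta_{2,k}),\qquad
\hat\sigma_n^2=\frac1n\sum_{k\le n}(R_k-\hat\beta_{A_k,n})^2,\qquad T_n=\frac{Z_n}{\hat\sigma_n}.
$$
The first batch pulls each arm $m$ times, and $\tau=2m/n$. For $k\ge2m$, round $k+1$ uses arm 1 with probability $p(Z_k)$. Write $p_1=p$ and $p_2=1-p$. We assume the following throughout.

**[B1]** The function $p$ takes values in $[\varepsilon,1-\varepsilon]$, where $0<\varepsilon<1/2$. It is constant near $+\infty$ and near $-\infty$. It is smooth outside a finite set $\mathcal C$ of breakpoints, where all its derivatives have one-sided limits.

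**[B2]** $f_1$ and $f_2$ belong to the set $\mathcal F$ of Schwartz densities with mean 0 and variance 1. We give $\mathcal F$ the Schwartz topology.

The arms may have different shapes, and no exponential moment is required. Standardized lognormal noise is allowed, for instance. Let $\varphi_a$ and $\kappa_a$ be the characteristic function and third moment of $f_a$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Example 2 (ε-greedy).** *Here $p(z)=1-\varepsilon$ for $z>0$ and $p(z)=\varepsilon$ for $z\le0$. The policy and $T_n$ are scale invariant, so the variance need not be known.*

**Example 3 (Clipped Thompson sampling).** *With a Gaussian likelihood and a flat prior, $p(z)=\max\{\varepsilon,\min\{1-\varepsilon,\Phi(z)\}\}$. For $\varepsilon=0.1$ this is locally constant when $|z|>1.29$.*

### 2.2 The Limit Experiment

For $q=(q_1,q_2)$ with positive entries, put
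$$
t=q_1+q_2,\quad I=\frac{q_1q_2}{t},\quad \ell_1=\frac{\sqrt I}{q_1},\quad \ell_2=-\frac{\sqrt I}{q_2},\quad b(q,z)=\sum_ap_a(z)\ell_a^2 .
$$
Let $(\mathsf B_i)_{i\geq 0}$ be a Brownian motion with drift $h$, and let $z_i=\mathsf B_i/\sqrt i$. Starting from $q=(\tau/2,\tau/2)$ at $i=\tau/4$, solve
$$
\frac{dq_a}{di}=\frac{p_a(z_i)}{I(q)\,b(q,z_i)} .
$$
The right side is smooth in $q$, so the solution is unique. Since $\partial_{q_a}I=I\ell_a^2$, we have $I(q)=i$ along it. Using $t$ as the clock gives a process $(\mathsf q_t,\mathsf Z_t)_{\tau\le t\le1}$ with
$$
d\mathsf q_a=p_a(\mathsf Z)\,dt,\qquad d\mathsf Z=b\,(h\sqrt I-\mathsf Z/2)\,dt+\sqrt b\,d\mathsf W, \tag{1}
$$
where $\mathsf W$ is a standard Brownian motion. The same construction can start from any $(q,z)$. Define
$$
H_x(q,z)=P_{q,z}(\mathsf Z_1\le x).
$$
Let $L^c$ be the semimartingale local time of $\mathsf Z$ at $c$. For a function of $z$, write $[u]_c=u(c+)-u(c-)$.

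## 3 Main Result: Asymptotic Expansion for Fully Sequential Bandits

For a centered law $\mu$ with variance $\sigma^2$ and characteristic function $\varphi$, put
$$
\rho(\mu)=-\frac1\pi\int_0^\infty\log\left|\frac{2(1-\varphi(\theta))}{\sigma^2\theta^2}\right|\frac{d\theta}{\theta^2}.
$$
For symmetric $\mu$ this is the limiting mean overshoot of a random walk with step law $\mu$ [21, Ch. X]. Just above and below a breakpoint $c$, the limiting steps of $\sqrt nZ_k$ have the laws $\mu_{c\pm}$ with characteristic functions $\sum_ap_a(c\pm)\varphi_a(\ell_a\theta)$. Set
$$
\Delta_c(q)=\rho(\mu_{c+})-\rho(\mu_{c-}).
$$

**Theorem 1.** *Let $K$ be a compact interval with $p$ constant on a neighborhood of $K$, and let $0<\tau_0<\tau_1<1$. There are functions $G_j(x)=G_j(x;\tau,h,f_1,f_2)$ such that, for every integer $d\ge0$,*
$$
\sup_{x\in K}\Big|P(T_n\le x)-\sum_{j=0}^dn^{-j/2}G_j(x)\Big|\le C\,n^{-(d+1)/2}. \tag{2}
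$$
*The constant is uniform over $\tau\in[\tau_0,\tau_1]$, bounded $h$, and $(f_1,f_2)$ in compact subsets of $\mathcal F^2$. The first two coefficients are*
$$
G_0(x)=P(\mathsf Z_1\le x),\qquad G_1(x)=\kappa_1\Psi_1(x)+\kappa_2\Psi_2(x)+S(x).
$$
*The functions $\Psi_a$ are bounded on $K$ and do not depend on the noise laws. The function $H_x$ has one-sided derivatives of all orders at each breakpoint, and*
$$
S(x)=-\frac12\sum_{c\in\mathcal C}E\int_\tau^1\Delta_c(\mathsf q_t)\,[\partial_z^2H_x]_c(\mathsf q_t)\,dL^c_t . \tag{3}
$$

**Remark 1.** Taking $h\ne0$ gives the power of the t-test to every order. Appendix B gives a recursion for all the coefficients, including $\Psi_1$ and $\Psi_2$.

**Remark 2.** If $p$ is continuous, as in Example 3, then $S=0$. The first correction then involves only skewness, and for symmetric noise the diffusion approximation has error $O(1/n)$.

## 4 Consequences for Calibration

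For ε-greedy the term $S$ is really present, and no knowledge of moments can replace it. In this section $h=0$, $\tau$ is a fixed rational number, and $n\to\infty$ with $\tau n/2$ an integer.

**Theorem 2.** *Consider ε-greedy with the same noise law on both arms, and fix $\tau_0\in(0,1)$. There are symmetric densities $f,\tilde f\in\mathcal F$ with all moments equal, and a dense open set $\mathcal T\subset(\tau_0,1)$, with the following property. For each rational $\tau\in\mathcal T$ and all but countably many $x$:*

**(a)** *$\sqrt n\,\{P_{\tilde f}(T_n\le x)-P_f(T_n\le x)\}$ has a nonzero limit.*

**(b)** *For Gaussian noise, $\sqrt n\,\{P(T_n\le x)-G_0(x)\}$ has a nonzero limit.*

By (a), any approximation that sees the noise only through its moments has error at least of order $n^{-1/2}$ under one of the two laws. It therefore cannot improve on the rate of the first order limit. By (b), that rate is sharp even when all higher cumulants vanish.

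A feasible improvement exists nonetheless. From the $m$ first-batch rewards of arm $a$, form the Gaussian kernel density estimate with bandwidth $1/\log n$. Standardize it to mean 0 and variance 1, and call the result $\hat f_a$. Let $\hat G_n$ be the distribution function of $T_n$ when the algorithm is rerun with equal means and noise densities $\hat f_1,\hat f_2$.

**Theorem 3.** *Let $p$ and $K$ be as in Theorem 1, and suppose that $G_0(\min K)<1-\alpha<G_0(\max K)$. Then*
$$
P\big(\hat G_n(T_n)>1-\alpha\big)=\alpha+o(n^{-1/2}).
$$

## 5 Discussions

Expansions in powers of $n^{-1/2}$ survive the passage from batched to sequential allocation, even for discontinuous policies. Their dependence on moments alone does not survive. For greedy algorithms, second order accuracy requires more information about the noise law, and a smoothed bootstrap supplies it.

We have not treated lattice rewards, a first batch of size $o(n)$, or points $x$ near which $p$ varies. Three or more arms also remain open, since their switching surfaces intersect.

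## A Formal framework and two auxiliary equations

### A.1 States and function spaces

Put $\delta=n^{-1/2}$. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-B})$ for every $B$. The state $X_k$ consists of
$$
q_a=\delta^2N_{a,k},\qquad s_a=\delta\sum_{i\le k,\,A_i=a}\epsilon_i,\qquad v=\delta^2\sum_{i\le k}(\epsilon_i^2-1).
$$
For $k\geq 2m$ it is a Markov chain. A pull of arm $a$ adds $(\delta^2,\delta\epsilon,\delta^2(\epsilon^2-1))$ to $(q_a,s_a,v)$. Taylor's formula expands the mean increment of a smooth function $u$ as $\sum_{i\ge0}\delta^{i+2}\mathcal L_iu$, where
$$
\mathcal L:=\mathcal L_0=\sum_ap_a\big(\partial_{q_a}+\tfrac12\partial_{s_a}^2\big),\qquad
\mathcal L_1=\sum_ap_a\kappa_a\big(\tfrac16\partial_{s_a}^3+\partial_{s_a}\partial_v\big). \tag{4}
$$
From now on we replace the coordinates $(s_1,s_2)$ by
$$
z=\ell_1s_1+\ell_2s_2+h\sqrt I,\qquad y=(s_1+s_2)/\sqrt t .
$$
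Then $z=Z_k$, and
$$
s_a/q_a=y/\sqrt t+\ell_a(z-h\sqrt I),\qquad \sum_as_a^2/q_a=y^2+(z-h\sqrt I)^2. \tag{5}
$$
At $t=1$ we have $\hat\sigma_n^2=1+v-\delta^2\sum_as_a^2/q_a$.

Let $\partial_z^*=z-\partial_z$ and $\partial_y^*=y-\partial_y$ be the adjoints of $\partial_z$ and $\partial_y$ for the weight $\phi(y)\phi(z)$. The chain rule and (5) give
$$
\mathcal L=\sum_ap_a(z)\Big\{\partial_{q_a}+h\sqrt I\,\ell_a^2\partial_z-\tfrac12\Big(\ell_a^2\partial_z^*\partial_z+\frac{2\ell_a}{\sqrt t}\partial_y^*\partial_z+\frac1t\partial_y^*\partial_y\Big)\Big\}. \tag{6}
$$
Write $\bar u(q,z)=\int u|_{v=0}\,\phi(y)\,dy$. This averaging kills the terms containing $\partial_y^*$. Hence $\overline{\mathcal Lu}=\bar{\mathcal L}\bar u$, where $\bar{\mathcal L}$ is the generator of (1).

Let $\gamma=q_1/t$, $\gamma_0=\min(\varepsilon,\tau_0/2)$ and $Q=\{q:\tau_0\le t\le1,\ \gamma_0\le\gamma\le1-\gamma_0\}$. Both the chain and the diffusion stay in $Q$. We take $q\in Q$ and $|v|\le2v_0$, with a small $v_0$ chosen in B.3. The breakpoints divide the $z$-axis into closed intervals, which we call pieces. We use two Fréchet spaces of functions that vanish to infinite order at $t=1$.

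- $\mathcal H$ consists of those $u(q,v,y,z)$ for which $e^{-(y^2+z^2)/4}u$ is smooth on each piece, with all derivatives rapidly decreasing in $(y,z)$. Jumps between pieces are allowed.
- $\mathcal B$ consists of those $w(q,v,y,r)$ for which $e^{-y^2/4}w$ is smooth on $r\le0$ and on $r\ge0$, with all derivatives rapidly decreasing in $(y,r)$. We write $w^c=w(q,v,y,(z-c)/\delta)$.

Each $\mathcal L_i$, applied piece by piece, preserves $\mathcal H$.

### A.2 The equation away from the breakpoints

Let $D^\nu$ denote a product of $|\nu|$ operators from $\partial_t,\partial_\gamma,\partial_v$ and $\Lambda=1+\partial_y^*\partial_y$. In this subsection, norms and inner products carry the weight $\phi(y)\phi(z)$.

**Lemma 1.** *Let $g\in\mathcal H$, and let $\mathsf j_{0,c},\mathsf j_{1,c}\in\mathcal H$ be independent of $z$. There is $u\in\mathcal H$, depending linearly and continuously on these data, with*
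$$
\mathcal Lu=g\ \text{ on each piece},\qquad[u]_c=\mathsf j_{0,c},\qquad[\partial_zu]_c=\mathsf j_{1,c}.
$$
*If the jumps vanish, then, in $L^2$ of all variables,*
$$
\|D^\nu u\|+\|\partial_zD^\nu u\|\le C_\nu\sum_{|\nu'|\le|\nu|}\|D^{\nu'}g\|. \tag{7}
$$

*Proof.* Subtracting $\sum_c(\mathsf j_{0,c}+\mathsf j_{1,c}(z-c))1_{z>c}$ reduces the problem to zero jumps. Extend $g$ periodically in $\gamma$ by an operator bounded in every Sobolev norm. Extend the coefficients smoothly and periodically too, keeping $\ell_1>0>\ell_2$. By (6),
$$
\tilde{\mathcal L}:=\frac2b\mathcal L=\frac2b\partial_t+b_0\partial_\gamma+2h\sqrt I\,\partial_z-\partial_z^*\partial_z-2b_1\partial_y^*\partial_z-b_2\partial_y^*\partial_y ,
$$
where $b_2-b_1^2=p_1p_2(\ell_1-\ell_2)^2/(b^2t)$ is bounded away from zero. The functions $1/b,b_0,b_1,b_2$ depend only on $(t,\gamma,z)$ and have bounded derivatives of all orders in $(t,\gamma)$.

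The coefficient of $\partial_z^*\partial_z$ is constant, so we can integrate by parts without differentiating any coefficient in $z$. With $\nabla=(\partial_y,\partial_z)$ and norms at fixed $t$, this gives, for some $c_0>0$,
$$
-\frac d{dt}\langle b^{-1}w,w\rangle+c_0\|\nabla w\|^2\le C\|w\|^2-\langle\tilde{\mathcal L}w,w\rangle. \tag{8}
$$

Let $\Pi_N$ be the orthogonal projection onto trigonometric polynomials in $\gamma$ times polynomials in $(y,z)$, all of degree at most $N$. The equation $\Pi_N(\tilde{\mathcal L}u_N-2g/b)=0$, for $u_N$ in the range of $\Pi_N$, is a linear ordinary differential equation in $t$ with parameter $v$. Solve it with zero data at $t=1$. The solution vanishes there to infinite order.

Each $D^\nu$ commutes with $\Pi_N$. For $w=D^\nu u_N$ we therefore have
$$
\langle\tilde{\mathcal L}w,w\rangle=\langle D^\nu(2g/b),w\rangle+\langle[\tilde{\mathcal L},D^\nu]u_N,w\rangle .
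$$
By the Leibniz rule and $\Lambda\partial_y^*=\partial_y^*(\Lambda+1)$, the last term is bounded in absolute value by
$$
C\|w\|\sum_{|\nu'|\le|\nu|}\|D^{\nu'}u_N\|+C(\|w\|+\|\nabla w\|)\sum_{|\nu'|<|\nu|}\|\nabla D^{\nu'}u_N\|.
$$
Sum (8) over all $\nu$ of a given length, apply Gronwall's inequality backward from $t=1$, and induct on the length. This proves (7) for $u_N$, uniformly in $N$. A weak limit $u$ satisfies (7) and solves $\tilde{\mathcal L}u=2g/b$ in distributions. It is unique by (8).

The equation now reads $\partial_z^*\partial_zu=F$ with $D^\nu F\in L^2$ for all $\nu$. Hermite expansion in $z$ gives $\partial_z^2D^\nu u\in L^2$, so $u$ and $\partial_zu$ do not jump.

Suppose that every $D^\nu u$ has $l\geq2$ square integrable $z$-derivatives on each piece. Then every $D^\nu F$ has $l-1$, and so every $D^\nu u$ has $l+1$. On bounded intervals this follows from $\partial_z^2u=z\partial_zu-F$. Near infinity it follows from a cutoff and Hermite expansion. Sobolev embedding gives $u\in\mathcal H$, and all the bounds are continuous in the data. □

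**Lemma 2.** *If $u\in\mathcal H$ is continuous and $\mathcal Lu=g$ on each piece, then*
$$
\bar u(q,z)=-E_{q,z}\int_t^1\bar g\,dt'-\frac12\sum_cE_{q,z}\int_t^1[\partial_z\bar u]_c\,dL^c .
$$

*Proof.* Apply the Itô–Tanaka formula to $\bar u(\mathsf q,\mathsf Z)$, stopped when $|\mathsf Z|$ is large. We have $|\bar u|+|\bar g|\le Ce^{z^2/4}$. Also, $\sup|\mathsf Z|$ is bounded by the supremum of $|\mathsf B_i|/\sqrt i$ over a compact subinterval of $(0,\infty)$. The Gaussian process $\mathsf B_i/\sqrt i$ has variance at most 1, so $E\exp(\sup\mathsf Z^2/4)<\infty$. Finally $EL^c_1<\infty$. Dominated convergence removes the stopping. □

### A.3 The equation at a breakpoint

Let $\mathcal S_*$ be the space of functions on $\mathbb R$ that are Schwartz on each closed half-line, and let $1_\pm$ be the indicators of the half-lines. Let $\mu_\pm$ be centered laws with Schwartz densities, characteristic functions $\varphi_\pm$, variances $b_\pm$ and third moments $\kappa_\pm$. For $\pm r>0$ put
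$$
\mathcal KW(r)=\int W(r+\xi)\,\mu_\pm(d\xi)-W(r),\qquad
\Theta_l(r)=\int\frac{(r+\xi)^l}{l!}\{1_+(r+\xi)-1_+(r)\}\,\mu_\pm(d\xi).
$$
Then $\Theta_l\in\mathcal S_*$, and
$$
\Theta_0=\mathcal K1_+,\qquad\Theta_1=\mathcal K(r1_+),\qquad\Theta_2=\mathcal K(\tfrac12r^21_+)-\tfrac12b_+1_+ . \tag{9}
$$

**Lemma 3.** **(a)** *For $g\in\mathcal S_*$ there are $w\in\mathcal S_*$ and numbers $\mathsf j_0,\mathsf j_1$ with*
$$
\mathcal K\big(w+(\mathsf j_0+\mathsf j_1r)1_+\big)=g .
$$
*They are linear and continuous in $g$, and smooth in $\mu_\pm$.*

**(b)** *For $g=-\Theta_2$ there is a solution of this form, smooth in $\mu_\pm$, with*
$$
\mathsf j_1=\varrho:=\rho(\mu_+)-\rho(\mu_-)-\frac{\kappa_+}{6b_+}-\frac{\kappa_-}{6b_-}.
$$

*Proof.* Write $\hat k(\theta)=\int e^{-i\theta r}k(r)\,dr$. The functions $\text{const}+\hat k$ with $k\in\mathcal S_*$ are exactly the smooth functions on the circle $\mathbb R\cup\{\infty\}$, and this correspondence is a topological isomorphism [5]. It takes Laguerre expansions on the two half-lines to Fourier series. We let these functions act as Fourier multipliers.

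The functions $M_\pm=(1+\theta^{-2})(1-\varphi_\pm)$ are smooth on the circle and have positive real part. They equal $b_\pm/2$ at 0 and 1 at $\infty$. Hence $\log M_+-\log M_-=\hat k$ for a real $k\in\mathcal S_*$. Put
$$
\Gamma_\pm=\widehat{1_\pm k},\qquad\Xi=M_+^{-1}e^{\Gamma_-}=M_-^{-1}e^{-\Gamma_+}.
$$
The supports of the convolution kernels give $1_+e^{\pm\Gamma_-}1_-=0$ and $1_-e^{\pm\Gamma_+}1_+=0$ as operators.

For $\omega\in\mathcal S_*+\mathbb R1_+$ define
$$
W(r)=\int_{-\infty}^r(r-r')\omega(r')\,dr'-\omega(r).
$$
By Taylor's formula, $\mathcal K$ applied to the integral gives $\theta^{-2}(1-\varphi_\pm)$ applied to $\omega$. Therefore $\mathcal KW=M_\pm\omega$ on $\pm r>0$.

For (a), take $\omega=\Xi(1_+e^{-\Gamma_-}g+1_-e^{\Gamma_+}g)\in\mathcal S_*$. The support identities give $1_\pm M_\pm\omega=1_\pm g$. The function $W$ has the required form, with $\mathsf j_1=\int\omega$. All operations used are smooth in $\mu_\pm$.

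For (b), let $\omega$ be $\Xi/\Xi(0)$ applied to the function $1_+$. Then $\mathcal KW=\frac12b_+1_+$ and $\omega-1_+\in\mathcal S_*$. By (9), $W-\frac12r^21_+$ is a solution, with
$$
\mathsf j_1=\int(\omega-1_+)=-i(\log\Xi)'(0).
$$
Now $-i(\log M_\pm)'(0)=\kappa_\pm/(3b_\pm)$ and $-i\Gamma_-'(0)=\frac12\int|r|k-\frac12\int rk$. Moreover,
$$
-\int rk=\frac{\kappa_+}{3b_+}-\frac{\kappa_-}{3b_-},\qquad
\frac12\int|r|k=\frac1\pi\int_0^\infty\frac{\hat k(0)-\operatorname{Re}\hat k(\theta)}{\theta^2}\,d\theta=\rho(\mu_+)-\rho(\mu_-).
$$
Combining these identities gives $\mathsf j_1=\varrho$. □

For $\mu_\pm=\mu_{c\pm}$ we write $\mathcal K_c$ and $\varrho_c$. These laws are smooth in $q$, so Lemma 3 applies to $g\in\mathcal B$ with $(q,v,y)$ as parameters.

## B A two-scale backward scheme and the proof of Theorem 1

Fix $A\ge1$. Let $\Omega$ be the set of states at times $2m\le k\le n$ with $y^2+z^2\le A\log n$ and $|v|\le v_0$. We ignore the null event $Z_k\in\mathcal C$. Define the truncated transition operator
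$$
\mathsf Pu(X_k)=E\big[u(X_{k+1})1\{|\epsilon_{k+1}|\le\delta^{-1/2}\}\mid X_k\big].
$$
A truncated step from $\Omega$ has length $O(\delta^{1/2})$. Along such a step, members of $\mathcal H$ and $\mathcal B$ and their derivatives are $O(n^{A/4})$.

We write $F\sim\sum_j\delta^jF_j$ if, for every $J$, the terms with $j<J$ approximate $F$ with error $O(n^{A/4}\delta^{J-1})$, uniformly on $\Omega\cap\{t<1\}$. The loss $n^{A/4}$ will be harmless because it does not depend on $J$. No coefficient below depends on $A$, and every bound has the uniformity stated in Theorem 1.

### B.1 One step of the recursion

**Lemma 4.** *For $w\in\mathcal B$ and $u\in\mathcal H$,*
$$
(\mathsf P-1)w^c\sim(\mathcal K_cw)^c+\sum_{i\ge1}\delta^i(\mathcal K_{c,i}w)^c,
$$
$$
(\mathsf P-1)u\sim\sum_{i\ge0}\delta^{i+2}\mathcal L_iu+\sum_c\sum_{l,i\ge0}\delta^{l+i}\big(\mathcal J_{c,l,i}[\partial_z^lu]_c\big)^c .
$$
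*Here $\mathcal K_{c,i}$ and $\mathcal J_{c,l,i}$ are continuous linear maps into $\mathcal B$, and $\mathcal J_{c,l,0}$ is multiplication by $\Theta_l$.*

*Proof.* Fix $J$. Take $r=(z-c)/\delta>0$; the other sign is symmetric. We first expand $\mathsf PW^c$, where $W$ satisfies the conditions of $\mathcal B$ except that it may grow polynomially as $r\to-\infty$.

Let primes denote the next state. If arm $a$ is pulled, then
$$
\xi:=(z'-z)/\delta=\ell_a(q')\epsilon+\delta\,e_a,
$$
where $e_a$ is affine in $(y,z)$ and smooth in $(q,\delta)$. Change the integration variable from $\epsilon$ to $\xi$, and substitute $z=c+\delta r$. The last argument of $W$ becomes $r+\xi$, which is free of $\delta$. The other arguments, the density of $\xi$, and the factor $p_a(c+\delta r)$ are all smooth in $\delta\ge0$ while $\delta r$ is small. We may thus expand the integrand in $\delta$ without differentiating across the jump of $W$.

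Removing the truncation from the coefficients costs $O(n^{-\infty})$. Each coefficient is then a finite sum of terms
$$
(\text{polynomial in }r,y)\times\int\partial^\nu_{q,v,y}W(q,v,y,r+\xi)\,\psi(q,\xi)\,d\xi,
$$
with $\psi$ smooth in $q$ and Schwartz in $\xi$. These terms satisfy the conditions of $\mathcal B$ on $r\ge0$. The leading one is $\int W(r+\xi)\mu_{c+}(d\xi)$.

The Taylor remainder is $O(n^{A/4}\delta^J\{(1+r)\log n\}^{C_J})$ for some $C_J\ge1$. This suffices for $r\le\delta^{-1/(2C_J)}$. For larger $r$, either $r+\xi\ge r/2$ or $|\epsilon|$ is at least a constant times $r$. In that range $\mathsf PW^c$ and all coefficients are $O(n^{-\infty})$. Taking $W=w$ proves the first formula.

For the second, put $u_{c,l}=[\partial_z^lu]_c(z-c)^l/l!$. Then $u-\sum_c\sum_{l\le J}u_{c,l}1_{z>c}$ is $C^J$, so Taylor's formula applies to it. Next,
$$
u_{c,l}(X')1_{z'>c}=u_{c,l}(X')1_{z>c}+u_{c,l}(X')(1_{z'>c}-1_{z>c}).
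$$
Taylor's formula also applies to the first term on the right. These smooth contributions add up to $\sum_i\delta^{i+2}\mathcal L_iu$. For $z>c$, the truncated mean of the second term is $\delta^l\mathsf PW^c$ with $W=-[\partial_z^lu]_c\,r^l1_-/l!$, which was expanded above. □

### B.2 Construction of the correctors

**Lemma 5.** *Given $g_0,g_1,\ldots\in\mathcal H$, there are $u_j\in\mathcal H$ and $w_{j,c}\in\mathcal B$ such that, for every $J$, the function $u^{(J)}=\sum_{j\le J}\delta^j(u_j+\sum_cw_{j,c}^c)$ satisfies*
$$
(\mathsf P-1)u^{(J)}+\sum_{j\le J}\delta^{j+2}g_j=O(n^{A/4}\delta^{J-1})\quad\text{on }\Omega\cap\{t<1\}.
$$
*Moreover $w_{0,c}=w_{1,c}=0$, and*
$$
\mathcal Lu_0=-g_0,\qquad[u_0]_c=[\partial_zu_0]_c=0, \tag{10}
$$
$$
\mathcal Lu_1=-g_1-\mathcal L_1u_0,\qquad[u_1]_c=0,\qquad[\partial_zu_1]_c=\varrho_c[\partial_z^2u_0]_c . \tag{11}
$$

*Proof.* Put $u_{-1}=0$. By Lemma 4 and (9), it suffices to solve, for every $j$ and $c$,
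$$
\mathcal Lu_j=-g_j-\sum_{i<j}\mathcal L_{j-i}u_i, \tag{12}
$$
$$
\mathcal K_c\big(w_{j,c}+([u_j]_c+[\partial_zu_{j-1}]_c\,r)1_+\big)=-e_{j,c}. \tag{13}
$$
Here $e_{j,c}\in\mathcal B$ is a linear function of $w_{0,c},\ldots,w_{j-1,c}$, of $u_0,\ldots,u_{j-2}$, and of $[u_{j-1}]_c$.

Since $e_{0,c}=0$, start with $w_{0,c}=0$ and $[u_0]_c=0$. At stage $j\ge1$ the function $e_{j,c}$ is known. Lemma 3 solves (13), and so prescribes $w_{j,c}$, $[u_j]_c$ and $[\partial_zu_{j-1}]_c$. Both jumps of $u_{j-1}$ are now prescribed, so Lemma 1 solves (12) for $u_{j-1}$. This completes the induction.

At the first stage $e_{1,c}=0$. At the second, $e_{2,c}=[\partial_z^2u_0]_c\Theta_2$, and we use Lemma 3(b). This gives (10) and (11). □

### B.3 The terminal condition

We use the classical local Edgeworth expansion [3, Theorem 19.2]. Consider i.i.d. centered vectors with all moments, nonsingular covariance $\Sigma$, and a characteristic function some power of which is integrable. The density of the normalized sum of $N$ of them is
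$$
\phi_\Sigma\Big(1+\sum_{1\le j<J}N^{-j/2}P_j\Big)+O(N^{-J/2})\quad\text{in }L^1, \tag{14}
$$
where the $P_j$ are the Edgeworth polynomials.

We apply this to $(\epsilon,\epsilon^2-1)$, whose characteristic function is $O(|\theta|^{-1/4})$. Indeed, van der Corput's lemma applies if $|\theta_2|\ge|\theta_1|^{1/2}$, and one integration by parts applies otherwise. This bound, the moment bounds, the nondegeneracy and Cramér's condition are uniform on compact subsets of $\mathcal F$. Hence so is (14).

Fix $x\in K$, and put $\iota=1_{z\le x}$ and $t_*=1-t$. Let $p^*$ be the value of $p$ near $K$. Let $U(X)$ be the probability of $\{T_n\le x\}$ from the state $X$, when every remaining round uses arm 1 with probability $p^*$. With $q_a^*=q_a+t_*p_a^*$, define
$$
z_*=\sum_a\ell_a(q^*)s_a+h\sqrt{I(q^*)},\qquad\sigma_*^2=\sum_ap_a^*\ell_a(q^*)^2,\qquad\lambda=\frac{x\sqrt{1+v}-z_*}{\sigma_*\sqrt{t_*}} .
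$$

**Lemma 6.** *For $t_*\ge\log^{-2}n$, $y^2+z^2\le2A\log n$ and $|v|\le2v_0$,*
$$
U=\sum_{j<J}\delta^jU_j+O(\delta^J\log^{C_J}n).
$$
*Here $U_0=\Phi(\lambda)$. For $j\ge1$, $U_j$ is $\phi(\lambda)$ times a polynomial in $(y,z,t_*^{\pm1/2})$ with coefficients smooth in $(q,v)$. The function $U_1$ is linear in $(\kappa_1,\kappa_2)$ and does not otherwise depend on the noise.*

*Proof.* We follow the method of [2]. Condition on the fractions $\hat p_a$ of the remaining rounds given to each arm. Outside an event of probability $O(n^{-\infty})$, both exceed $\varepsilon/2$. Let $(\zeta_a,\omega_a)$ be the normalized sum of $(\epsilon,\epsilon^2-1)$ over the remaining pulls of arm $a$. These two vectors are conditionally independent, and we replace their densities by (14).

For now, evaluate $q^*,z_*,\sigma_*,\lambda$ at $\hat p$ in place of $p^*$. Then $Z_n=z_*+\sigma_*\sqrt{t_*}\,\zeta$, where $\zeta$ is a unit linear combination of $\zeta_1,\zeta_2$. Also
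$$
\hat\sigma_n^2=1+v+\delta\sum_a\sqrt{t_*\hat p_a}\,\omega_a-\delta^2\sum_a\big(s_a+\sqrt{t_*\hat p_a}\,\zeta_a\big)^2/q_a^* .
$$
Rotate $(\zeta_1,\zeta_2)$ so that $\zeta$ is a coordinate. Restrict all four coordinates to $[-\log^2n,\log^2n]$, at a cost $O(n^{-\infty})$.

On this cube $Z_n-x\hat\sigma_n$ is strictly increasing in $\zeta$, and $\lambda=O(\log^{3/2}n)$. So the event is $\{\zeta\le\zeta_0\}$, where $\zeta_0$ is a function of the other three coordinates. The implicit function theorem expands $\zeta_0$ in powers of $\delta$, with leading term $\lambda$ and remainders $O(\delta^J\log^{C_J}n)$. Its coefficients are polynomials in $y,z,t_*^{\pm1/2}$ and those three coordinates.

Integrate over $\zeta\le\zeta_0$, expand the upper limit about $\lambda$, and integrate out the other coordinates. This gives the stated form conditionally on $\hat p$. Finally, expand in $\hat p-p^*$, whose moment of order $i$ is a polynomial in $\delta^2/t_*$ of size $O((\delta\log n)^i)$.

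Only two terms have order $\delta$. One is the first Edgeworth term of $(\zeta_1,\zeta_2)$. The other is linear in the $\omega_a$, whose Gaussian conditional means are $\kappa_a\zeta_a$. Both are linear in $(\kappa_1,\kappa_2)$. □

Choose a smooth cutoff $\chi(z)$ that equals 1 near $K$ and has compact support inside the open interval where $p=p^*$. Choose $v_0<1/4$ so small that the points $x\sqrt{1+v}$, for $x\in K$ and $|v|\le2v_0$, stay in the interior of the interval where $\chi=1$. Put
$$
V=\chi U+(1-\chi)\iota .
$$
For large $n$ we have $V=1\{T_n\le x\}$ on $\Omega\cap\{t=1\}$.

**Lemma 7.** *We have $(\mathsf P-1)V\sim\sum_j\delta^{j+2}g_j$, where*
$$
g_j=\sum_{i\le j}[\mathcal L_{j-i},\chi]\tilde U_i\in\mathcal H,\qquad\tilde U_0=U_0-\iota,\qquad\tilde U_i=U_i\ \ (i\ge1).
$$
*The map $x\mapsto g_0\in\mathcal H$ is real analytic on $K$.*

*Proof.* Let $z$ range over a small neighborhood of the support of $\partial_z\chi$. There $|z_*-z|\le Ct_*(1+|y|)$. If $t_*(1+|y|)$ is small, then $\lambda^2\ge c_0/t_*$, and $\lambda$ has the sign of $x-z$. Otherwise $e^{-y^2/8}\le Ce^{-c_0/t_*^2}$. In both cases, all derivatives of $e^{-y^2/4}\tilde U_i$ decrease rapidly in $y$ and vanish to infinite order at $t=1$. Hence $g_j\in\mathcal H$.

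The same two cases apply to complex $x$ near $K$. In the first we bound $\operatorname{Re}\lambda^2$ from below. In the second there is an extra factor at most $e^{C/t_*}$, which is absorbed. This proves analyticity.

On this neighborhood, $U-\iota\sim\sum_i\delta^i\tilde U_i$ also holds for $0\le t_*<\log^{-2}n$, because every term is then $O(n^{-\infty})$. For $U-\iota$, this follows from Bernstein's inequality after truncating the noise at $\delta^{-1/2}$. Finally,
$$
\begin{aligned}
V(X')-V(X)={}&\chi(z)\{U(X')-U(X)\}+(1-\chi(z))\{\iota(z')-\iota(z)\}\\
&+\{\chi(z')-\chi(z)\}(U-\iota)(X').
\end{aligned}
$$
The first term has truncated mean $O(n^{-\infty})$, since $p=p^*$ on the support of $\chi$. The second vanishes for truncated steps. Taylor's formula applied to the third gives the commutators. □

### B.4 Proof of Theorem 1

**Propagation of errors.** Apply Lemma 5 to the $g_j$ of Lemma 7, and put $F=V+u^{(J)}$. On $\Omega$ we have $F=1\{T_n\le x\}$ at $t=1$, and $(\mathsf P-1)F=O(n^{A/4}\delta^{J-1})$ for $t<1$.

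Let $\mathcal E_k$ be the event that $X_{2m},\ldots,X_k\in\Omega$ and $|\epsilon_i|\le\delta^{-1/2}$ for $2m<i\le k$. By moment inequalities, the conditions on $\epsilon_i$ and $v$ fail with probability $O(n^{-\infty})$.

By (5), $y^2+z^2>A\log n$ forces $\sum_as_a^2/q_a>0.9A\log n$ for large $n$. For a fixed pair of counts in $[m,n]^2$, this is an event about the normalized sums of the first noises of each arm. By (14) its probability is $O(n^{-2A/5})$. A union bound over the pairs gives $P(\mathcal E_n^c)=O(n^{2-2A/5})$.

For each $k$,
$$
E[F(X_{k+1});\mathcal E_{k+1}]-E[F(X_k);\mathcal E_k]=E[(\mathsf P-1)F(X_k);\mathcal E_k]+O\big(n^{A/4}P(\mathcal E_k\setminus\mathcal E_{k+1})\big).
$$
Summing over $k$ yields
$$
P(T_n\le x)=E[F(X_{2m});X_{2m}\in\Omega]+O\big(n^{1+A/4}\delta^{J-1}+n^{2-3A/20}\big). \tag{15}
$$

**The first batch.** Now let $(\zeta_a,\omega_a)$ be the normalized sums over the first batch. At time $2m$,
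$$
q=(\tfrac\tau2,\tfrac\tau2),\quad z=\frac{\zeta_1-\zeta_2}{\sqrt2}+\frac{h\sqrt\tau}2,\quad y=\frac{\zeta_1+\zeta_2}{\sqrt2},\quad v=\delta\sqrt{\tfrac\tau2}\,(\omega_1+\omega_2).
$$
Insert (14) and Lemma 6 into (15). The error is within the bound already present. Since the integrands are $O(e^{(y^2+z^2)/4})$, the restriction on $y^2+z^2$ can then be removed at a cost $O(n^{-A/5})$.

Expand in $v$. In each term $w^c_{j,c}$, substitute $z=c+\delta r$ and expand the density. This gives a series in $\delta$ whose coefficients are convergent integrals that do not depend on $n$ or $A$. Choosing first $A$ and then $J$ large proves (2).

**The coefficient $G_0$.** Put $V_0=\chi U_0+(1-\chi)\iota$. The function $U_0$ is a transition probability for the generator $\mathcal L$ with $p\equiv p^*$. Hence $\mathcal LV_0=g_0$, and $\mathcal L(V_0+u_0)=0$ by (10). As $t\to1$, the function $\bar V_0+\bar u_0$ tends to $\iota$ locally uniformly away from $x$.

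The variable $\mathsf Z_1$ has no atom at $x$. Indeed, a path ending at $x$ agrees from some rational time onward with the Gaussian process of the constant policy. The argument of Lemma 2 now gives $H_x=\bar V_0+\bar u_0$. Thus $G_0(x)=P(\mathsf Z_1\le x)$ and $[\partial_z^2H_x]_c=[\partial_z^2\bar u_0]_c$.

**The coefficient $G_1$.** There are three contributions of order $\delta$: the first Edgeworth term of the first batch, the term linear in $v$, and the Gaussian mean of $\chi U_1+u_1$. As in Lemma 6, the first two are linear in $(\kappa_1,\kappa_2)$, with coefficients independent of the noise. The same is true of $U_1$, $g_1$, $\mathcal L_1u_0$ and $\varrho_c-\Delta_c$.

By (11), what remains is the Gaussian mean of the solution $u^S$ of
$$
\mathcal Lu^S=0,\qquad[u^S]_c=0,\qquad[\partial_zu^S]_c=\Delta_c[\partial_z^2u_0]_c .
$$
That is,
$$
S(x)=E\,\bar u^S(\mathsf q_\tau,\mathsf Z_\tau). \tag{16}
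$$
Since $\Delta_c$ does not depend on $y$, Lemma 2 turns (16) into (3). □

## C Proofs of the calibration results

### C.1 The local time term does not vanish

Take ε-greedy and $h=0$, so that $\mathcal C=\{0\}$. For a smooth function $\Delta$ on $Q$, let $S_\tau(x;\Delta)$ be (3) with $\Delta$ in place of $\Delta_0$. Formula (16) holds for any such $\Delta$. It shows that $S_\tau(x;\Delta)$ is continuous in $\tau$ and is a continuous linear functional of $g_0$. By Lemma 7, it is real analytic in $x\ne0$.

**Lemma 8.** *Suppose that $\Delta$ is homogeneous of degree $-1/2$ and that $\operatorname{sign}\Delta=\operatorname{sign}(|\ell_1|-|\ell_2|)$. Then the set of $\tau$ with $S_\tau(\cdot;\Delta)\not\equiv0$ is open and dense in $(\tau_0,1)$.*

*Proof.* Openness follows from continuity. Suppose that $S_\tau\equiv0$ for all $\tau$ in an interval $[\tau',\tau'']$ with $\tau'<\tau''<1$. Start the diffusion at $\tau'$, and let $t'\in[\tau'/\tau'',1]$. Brownian scaling gives
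$$
H_x^{t'}(q,z):=P_{q,z}(\mathsf Z_{t'}\le x)=H_x(q/t',z)
$$
and
$$
E\int_{\tau'}^{t'}\Delta\,[\partial_z^2H_x^{t'}]_0\,dL^0=-2\,t'^{-1/2}S_{\tau'/t'}(x;\Delta)=0. \tag{17}
$$
Take a nonzero $\psi\ge0$ in $C_c^\infty(\tau'/\tau'',1)$. Take $F\in C_c^\infty(\mathbb R)$ equal to 1 near 0, and define
$$
u_F(q,z)=E_{q,z}\int_t^1\psi(t')F(\mathsf Z_{t'})\,dt'=-\int_t^1\!\!\int\psi(t')F'(x)H_x^{t'}(q,z)\,dx\,dt' .
$$
The one-sided derivatives of $H_x$ near $z=0$ are bounded uniformly for $x$ in the support of $F'$. So (17) and Fubini's theorem give
$$
E\int\Delta\,[\partial_z^2u_F]_0\,dL^0=0. \tag{18}
$$
By Lemma 2, $u_F=\bar u$, where $u$ solves $\mathcal Lu=-\psi F$ without jumps. At $z=0\pm$ the averaged equation reads
$$
\tfrac12b_\pm\partial_z^2u_F=-\psi-\sum_ap_a(0\pm)\,\partial_{q_a}u_F,\qquad b_\pm=b(q,0\pm).
$$
Replace $F$ by $F(\cdot/\eta)$ and let $\eta\to0$. The right side of (7) is $O(\sqrt\eta)$. By Sobolev embedding, $\partial_{q_a}u_F(q,0)\to0$ uniformly in $q$. Thus (18) becomes
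$$
E\int\psi\,\Delta\,(1/b_--1/b_+)\,dL^0=0 .
$$
But $b_+-b_-=(1-2\varepsilon)(\ell_1^2-\ell_2^2)$. The integrand is therefore nonnegative, and it is positive where $\psi>0$ and $q_1\ne q_2$.

With positive probability, $\mathsf Z$ starts positive and first hits zero at a time when $\psi>0$. At that time $\mathsf q_1>\mathsf q_2$, and $L^0$ increases immediately afterward. The expectation is then positive, which is a contradiction. □

### C.2 Proof of Theorem 2

Scaling a law by a positive constant multiplies $\rho$ by that constant. Hence $\Delta_0$ is homogeneous of degree $-1/2$ for every noise law.

**Gaussian noise.** Put $k(\theta)=2(1-e^{-\theta^2/2})/\theta^2$, which is strictly decreasing in $|\theta|$. The quantity inside the logarithm in $\rho(\mu_{0\pm})$ is
$$
\sum_a\frac{p_a(0\pm)\ell_a^2}{b_\pm}\,k(\ell_a\theta).
$$
This is a weighted average, and the weight of arm 1 is larger on the plus side. Hence $\Delta_0$ has the sign of $|\ell_1|-|\ell_2|$.

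**Equal moments.** Let $f\in\mathcal F$ be symmetric with a nonnegative characteristic function $\varphi\in C_c^\infty$. For example, normalize and rescale the convolution square of an even nonnegative bump function. Put $\tilde f(x)=f(x)(1+\eta\cos\omega x)$ with $0<\eta<1$. For large $\omega$, its Fourier transform agrees with $\varphi$ near 0. So $\tilde f\in\mathcal F$, and all moments of $f$ and $\tilde f$ agree.

The ratio $|\ell_1/\ell_2|$ is bounded above and below on $Q$. For large $\omega$, the added Fourier components are therefore supported away from the supports of both $\varphi(\ell_a\,\cdot)$. With tildes marking quantities for $\tilde f$, this gives
$$
\rho(\tilde\mu_{0\pm})-\rho(\mu_{0\pm})=-\frac1\pi\int_0^\infty\log\Big(1-\frac\eta2\sum_ap_a(0\pm)\,\varphi(|\ell_a|\theta-\omega)\Big)\frac{d\theta}{\theta^2}.
$$
Thus $\tilde\Delta_0-\Delta_0$ is smooth in $(\eta,q)$, and it vanishes when $\eta=0$ or $q_1=q_2$. Expanding in $\eta$ gives, uniformly on $Q$,
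$$
\tilde\Delta_0-\Delta_0=\eta\,(|\ell_1|-|\ell_2|)\Big\{\frac{1-2\varepsilon}{2\pi}\int_0^\infty\frac{\varphi(\theta-\omega)}{\theta^2}\,d\theta+O(\eta)\Big\}.
$$
For small $\eta$, this has the sign of $|\ell_1|-|\ell_2|$.

**Conclusion.** All these laws are symmetric, so $G_1=S$. By Theorem 1, the limit in (a) is $S_\tau(x;\tilde\Delta_0-\Delta_0)$. The limit in (b) is $S_\tau(x;\Delta_0)$ for Gaussian noise. Let $\mathcal T$ be the intersection of the two dense open sets supplied by Lemma 8.

Exchanging the arms shows that $T_n$ is symmetric, so both limits are odd in $x$. For $\tau\in\mathcal T$ they are therefore nonzero analytic functions on each open half-line. Each has only countably many zeros. □

### C.3 Proof of Theorem 3

The space $\mathcal F^2$ is metrizable, and a convergent sequence together with its limit is compact. So the constant in (2), being bounded on compact sets, is bounded on a neighborhood of $(f_1,f_2)$. By (3) and Lemma 3, $G_1$ is continuous in the densities, uniformly on $K$. The function $G_0$ does not depend on them.

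Standardization removes the arm mean, so we may compute the kernel estimate from the noises. The Schwartz topology is generated by the Hilbert seminorms $\|(1+x^2)^kg^{(l)}\|_2$. In each of them, the mean of the kernel estimate tends to $f_a$, and its variance is $O(n^{-1}\log^Cn)$. Standardization is continuous. By Chebyshev's inequality, $(\hat f_1,\hat f_2)$ lies in any given neighborhood of $(f_1,f_2)$ with probability $1-o(n^{-1/2})$.

Let $F_n$ be the distribution function of $T_n$. It is continuous, because for each arm sequence the level sets of $T_n$ have Lebesgue measure zero. Fix $\eta>0$. Applying (2) with $d=1$ to both pairs of densities, we obtain
$$
\sup_K|\hat G_n-F_n|\le\eta n^{-1/2}
$$
with probability $1-o(n^{-1/2})$.

For large $n$ there are $x_\pm\in K$ with $F_n(x_\pm)=1-\alpha\pm2\eta n^{-1/2}$. On the event above, the test rejects if $T_n\ge x_+$ and does not reject if $T_n\le x_-$. Its level therefore differs from $\alpha$ by at most $2\eta n^{-1/2}+o(n^{-1/2})$. Since $\eta$ is arbitrary, the theorem follows. □
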